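\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\orc}{\mathsf{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Orthogonalized Updates Suffice:\\ Tight Complexity of Federated Muon without Gradient Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

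\begin{abstract}
Federated Learning (FL) on heterogeneous data relies on control variates. With gradient steps they can be read off the model update. A Muon step has unit length whatever the gradient is, and it has been argued that spectral FL therefore needs a second message. We show that it does not, and we determine the exact price of doing without one. Suppose that clients access their gradients only through a Linear Minimization Oracle (LMO) of relative accuracy $\delta\le1/2$. For matrices with a large smaller dimension $d$, the optimal number of calls per client is $\Theta\big(\Delta L_*\eps^{-2}(1+\log d/\log(1/\delta))\big)$. Thus an accurate polar factor is worth a full gradient, up to a constant. An exact coordinatewise sign is not: there the answer is $\Theta(\Delta L_*\eps^{-2}\log\log d)$. The lower bounds hold for randomized protocols with two clients. We also give a method with local Muon steps and plain model averaging whose only message is the compressed model update. It converges under arbitrary heterogeneity, with round complexity linear in the compression parameter.
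\end{abstract}

\section{Introduction}
In Federated Learning (FL) \cite{fedavg}, $M$ clients and a server solve
\[
\min_{x\in\R^{d_1\times d_2}}\Big[f(x)=\frac1M\sum_{i=1}^M f_i(x)\Big],
\]
where $f_i$ is known only to client $i$. Communication is saved by taking local steps and by compressing messages. When the $f_i$ differ, local steps are corrected by control variates, which estimate the local gradients \cite{scaffold}. For gradient steps the correction needs no extra uplink, because the model update is itself a multiple of an averaged gradient \cite{scafcom}.

\texttt{Muon} \cite{muon} replaces the gradient by its polar factor. Up to sign, this is a Linear Minimization Oracle (LMO) over the spectral-norm ball \cite{bernstein,scion}, and it discards all singular values. Bystrov et al.\ \cite{fedcalm} argue informally that the model update can then no longer carry the control variate. Their \texttt{FedCALM} accordingly sends two compressed messages per round. Sign-based methods \cite{signsgd} face the same obstacle.

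This raises a question about all such methods. \emph{How much harder does FL become when gradients are seen only through an LMO?} For a single client nothing is lost, since the LMO returns a descent direction. For several clients the directions must be weighed against each other, and the weights are what the LMO has removed. We answer the question up to absolute constants.

\section{Related Works}
\subsection{Methods for Communication Compression}
Contractive compressors are usually combined with error feedback \cite{seide,ef21}. We use the variant that compresses a residual repeatedly \cite{neolithic}. Averaging or voting on signs can fail on heterogeneous data, and a known remedy is to randomize the sign \cite{chen,safaryan}.

That shifts restore a lost scale is known in signal processing. One-bit measurements with adaptive thresholds determine the norm of a signal \cite{baraniuk}, and complex phases are more informative than signs \cite{jacques}. Those works choose the linear measurements. Here the measurement is a prescribed nonlinear matrix function, and the error is measured in the nuclear norm.

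\subsection{Local Steps}
\texttt{SCAFFOLD} \cite{scaffold} corrects local drift by control variates, and \texttt{SCAFCOM} \cite{scafcom} does so with one compressed message. \texttt{FedProx} \cite{fedprox} adds a quadratic proximal term to the local loss. \texttt{FedDyn} \cite{feddyn} recovers the local gradient from the optimality condition of such a subproblem. Our method borrows this idea and replaces the quadratic by the matrix version of the $p$-norm potential from online learning \cite{grove}.

\subsection{Spectral Methods in FL}
\texttt{MuLoCo} \cite{muloco} averages compressed local \texttt{Muon} updates. Takezawa et al.\ \cite{fedmuon} show that uncorrected local \texttt{Muon} can fail to converge, and they repair it by transmitting control variates. \texttt{FedCALM} \cite{fedcalm} compresses both the update and the control variate. \texttt{EF21-Muon} \cite{ef21muon} and compressed \texttt{Gluon} \cite{gluon} transmit gradient information and apply the LMO at the server. Smirnova and Kravatskiy \cite{signmuon} compare sign compression before and after the LMO. We know of no earlier heterogeneity-free guarantee for orthogonalized messages alone, and of no lower bound specific to them.

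\section{Contribution}
Let $d=\min(d_1,d_2)$. With full gradients, the complexity of finding an $\eps$-stationary point is $\Theta(\Delta L_*/\eps^2)$ \cite{carmon}.
\begin{itemize}
\item Our main result gives the exact factor by which this complexity grows under LMO access (Theorems \ref{th:main} and \ref{th:sign}, Table \ref{tab:main}). The upper bounds are deterministic, and each message is one raw oracle output. The lower bounds allow randomization, momentum, arbitrary shifts and unlimited communication.
\item We propose \texttt{FedSpring-D}, in which clients take local \texttt{Muon} steps and send only their compressed model updates (Theorem \ref{th:det}). For a deterministic compressor with parameter $\beta$, its round complexity has the factor $\beta\log\log d$ in place of the $\beta^2$ of \cite{fedcalm}.
\item We extend the scheme to stochastic gradients, with linear speedup in the number of clients and in the local work (Theorem \ref{th:stoch}). No result assumes bounded heterogeneity.
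\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Geometry & Oracle & Optimal overhead\\
\midrule
spectral norm & exact polar factor & $\Theta(1)$\\
spectral norm & relative accuracy $\delta\le1/2$ & $\Theta\big(1+\log d/\log(1/\delta)\big)$\\
maximum norm on $\R^d$ & exact sign & $\Theta(\log\log d)$\\
\bottomrule
\end{tabular}
\caption{Oracle calls per client, divided by $\Delta L_*/\eps^2$, in high dimension.}\label{tab:main}
\end{table}

\section{Main Results}
\subsection{Preliminaries}
\paragraph{Matrix norms.}
We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $\rho=\sqrt d$. Put $s=2\lceil\log_2(d+1)\rceil$ and let $\|\cdot\|_s$ be the Schatten $s$-norm. We use the map
\[
J(y)=\nabla\big(\tfrac12\|y\|_s^2\big)=\|y\|_s^{2-s}(yy^\top)^{s/2-1}y,\qquad J(0)=0 .
\]

\paragraph{Compression.}
We need contraction in the spectral norm only.
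\begin{definition}
An operator $\cC$ is a contractive compressor with parameter $\beta\ge1$ if $\E\|\cC(x)-x\|\le(1-1/\beta)\|x\|$ for all $x$.
\end{definition}
We set $\ell=\ln(240s)$ if $\cC$ is deterministic and $\ell=\ln(240sM)$ otherwise. In the first case $\ell=\cO(\log\log d)$. In the second, numbers of rounds are understood in expectation.

\paragraph{LMO.}
The exact oracle is $\lmo(p)\in\arg\min_{\|y\|\le1}\ip py$.
\begin{definition}\label{def:oracle}
For $\delta\in[0,1)$, a $\delta$-inexact LMO is any rule $\orc$, possibly depending on the problem and on earlier calls, such that
\[
\|\orc(p)\|\le1,\qquad \ip{p}{\orc(p)}\le-(1-\delta)\|p\|_* .
\]
\end{definition}
In \cite{fedcalm}, the Newton--Schulz iteration is modelled by $\|\texttt{NS}^q(p)-\lmo(p)\|\le\eps_q<1$. Then $\texttt{NS}^q/(1+\eps_q)$ satisfies Definition \ref{def:oracle} with $\delta=2\eps_q/(1+\eps_q)$.

\paragraph{Assumptions.}
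A point $x$ is $\eps$-stationary if $\|\nabla f(x)\|_*\le\eps$.
\begin{assumption}\label{ass:smooth}
Each $f_i$ is $L_*$-smooth: $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L_*\|x-y\|$ for all $x,y$.
\end{assumption}
\begin{assumption}\label{ass:gap}
The initial point satisfies $f(x^0)-\inf f\le\Delta$.
\end{assumption}
We take $\eps^2\le2\Delta L_*$, since otherwise $x^0$ is $\eps$-stationary.

\paragraph{Communication.}
In one round every client sends at most one message. The next definition formalizes the absence of gradient messages.
\begin{definition}\label{def:protocol}
An \emph{LMO protocol} knows $L_*,\Delta,\eps,\delta$ and the initial gradients $\nabla f_i(x^0)$. It has no other access to the losses than the following calls. The $j$-th call names a client $i$, a new point $x_j$, real coefficients $\gamma_1,\dots,\gamma_j$ and a matrix $C$, and returns
\[
\orc\Big(\sum_{l\le j}\gamma_l\nabla f_i(x_l)+C\Big).
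\]
Computation, randomness and the exchange of oracle outputs are unrestricted.
\end{definition}
The coefficients model momentum, and the shift $C$ models control variates and proximal terms. Exact initial gradients are also assumed in \cite{fedcalm,ef21muon}. In our upper bounds they can be replaced by a known bound $G_0\ge\max_i\|\nabla f_i(x^0)\|_*$, at the price of $\cO(\log(2+G_0/\eps))$ preliminary runs of the decoders below.

\subsection{Motivation}
\textbf{The obstacle.} Suppose that the corrected gradient of a client is a constant matrix $p$. Then $K$ exact local steps give the update $\eta K\lmo(p)$. This does not depend on the positive singular values of $p$, as observed in \cite{fedcalm}.

\textbf{A spring stores the scale.} Let us tie the local model to the global one by the potential $\frac\Lambda2\|y\|_s^2$, where $y$ is the displacement. The client then comes to rest where $p+\Lambda J(y)\approx0$, and the server can read $p$ off $y$. The exponent $s\approx\log d$ serves two purposes. It makes $\|\cdot\|_s$ comparable to the spectral norm, so $y$ is a good spectral descent step. It also keeps the potential $\cO(\Lambda\log d)$-smooth, so $\cO(\log d)$ steps reach the equilibrium.

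\textbf{Polar factors rotate, signs do not.} For an orthogonal $W$ and large $B$,
\[
-\lmo(G+BW)=W+\frac{G-WG^\top W}{2B}+\cO(B^{-2}).
\]
Four suitable choices of $W$ thus determine a square matrix $G$ of even size to any accuracy. A sign has no such linear response. With an inexact oracle, the error grows with the nuclear norm of the shift, so large shifts are affordable only on small subspaces. We locate the relevant subspaces by matrix multiplicative weights \cite{tsuda}, gaining a factor $\delta^{-\Omega(1)}$ in dimension per call.

\textbf{Two clients.} Let the clients hold $\sum_jw^1_j\sin a_j$ and $\sum_jw^2_j\cos a_j$. To make the sum stationary, one must know which client dominates each heavy coordinate. An inexact oracle can hide where the heavy coordinates are. An exact sign reveals their magnitudes only by binary search. Our lower bounds chain $\Theta(\Delta L_*/\eps^2)$ such puzzles.

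\subsection{Deterministic Algorithm}
Fix $\Lambda=200L_*$ and $K_0=\lceil250^2s/(1-\delta)^2\rceil$. We have not optimized the constants.

\begin{algorithm}[ht]
\caption{$\texttt{Spring}(g,\tau)$, run by a client}\label{alg:spring}
\begin{algorithmic}[1]
\State $y^0=0$, \ $\eta=\tau/(\Lambda\sqrt{sK_0})$
\For{local step $k=0,\dots,K_0-1$}
  \State $y^{k+1}=y^k+\eta\,\orc\big(\nabla g(y^k)+\Lambda J(y^k)\big)$\label{line:step}
\EndFor
\State Let $y$ be the iterate $y^k$, $k<K_0$, that minimizes $\big\|J(y^k)-\frac1{K_0}\sum_{l<K_0}J(y^l)\big\|_*$\label{line:select}
\State $v=0$
\While{$\|y-v\|>\|y\|/(240s)$}
  \State Send $\cC(y-v)$ to the server; both sides add it to $v$\label{line:send}
\EndWhile
\State \Return $v$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{FedSpring-D}}\label{alg:det}
\begin{algorithmic}[1]
\State \textbf{Input:} $x=x^0$, $c_i=\nabla f_i(x^0)$, $c=\nabla f(x^0)$
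\While{$\|c\|_*>\eps/2$}
  \For{clients $i=1,\dots,M$ in parallel}
    \State $v_i=\texttt{Spring}\big(y\mapsto f_i(x+y)+\ip{c-c_i}{y},\ \|c\|_*\big)$
    \State $c_i\gets c_i-c-\Lambda J(v_i)$\label{line:ci}
  \EndFor
  \State Server sets $x\gets x+\frac1M\sum_iv_i$ and $c\gets-\frac\Lambda M\sum_iJ(v_i)$, and broadcasts them
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

Gradients enter Algorithm \ref{alg:spring} only inside the oracle (Line \ref{line:step}). The client selects a typical local iterate without looking at them (Line \ref{line:select}) and transmits it with error feedback (Line \ref{line:send}). Algorithm \ref{alg:det} averages the received updates. Its Line \ref{line:ci} is the second update rule of \texttt{SCAFFOLD}, with $\Lambda J$ in place of a scalar multiple. We call one pass of its outer loop a phase.

\begin{theorem}\label{th:det}
Suppose Assumptions \ref{ass:smooth} and \ref{ass:gap} hold. Then Algorithm \ref{alg:det} returns an $\eps$-stationary point after at most $6400\Delta L_*/\eps^2$ phases. It needs
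\[
R=\cO\Big(\frac{\beta\ell\,\Delta L_*}{\eps^2}\Big)\quad\text{communication rounds.}
\]
\end{theorem}
All proofs are in the appendix.

\textbf{Discussion.} The bound stated for \texttt{FedCALM-D} is $\cO(\beta^2\Delta L_*/(\eps^2(1-\eps_q)^2))$ \cite{fedcalm}. It uses two messages per round and contraction in both the spectral and the nuclear norm. Algorithm \ref{alg:det} uses one message and one norm, and the accuracy of the oracle affects only the local work. Up to the factor $\ell$, it matches the rate of \texttt{EF21-Muon} \cite{ef21muon}, which transmits gradient differences.

The proof also covers compressors that are contractive in the Frobenius norm, such as \textit{TopK}. Since $\|y\|\le\|y\|_F\le\rho\|y\|$, one only adds $\ln\rho$ to $\ell$.

\subsection{Stochastic Algorithm}
\begin{assumption}\label{ass:stoch}
Clients can draw independent unbiased estimates $g_i(x,\xi)$ of $\nabla f_i(x)$ with $\E\|g_i(x,\xi)-\nabla f_i(x)\|_F^2\le\sigma^2$.
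\end{assumption}
With noise, the server first decodes a fixed minibatch gradient and only then moves the model. Put $T=\lceil32\Delta L_*/\eps^2\rceil$ and $b=\max\{1,\lceil6400\rho^2\sigma^2/(M\eps^2)\rceil\}$.

\begin{algorithm}[ht]
\caption{\texttt{FedSpring}}\label{alg:stoch}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, $c_i=\nabla f_i(x^0)$
\For{$r=0,\dots,T-1$}
  \State Each client averages $b$ stochastic gradients at $x^r$ into $g_i^r$; \ $\tau=3M\sqrt T\eps$
  \While{$\tau>\eps/8$}
    \State $v_i=\texttt{Spring}(y\mapsto\ip{g_i^r-c_i}{y},\tau)$ and $c_i\gets c_i-\Lambda J(v_i)$ for all $i$; \ $\tau\gets\tau/16$
  \EndWhile
  \State Server sets $x^{r+1}=x^r+\frac{\eps}{4L_*}\lmo\big(\frac1M\sum_ic_i\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:stoch}
Suppose Assumptions \ref{ass:smooth}--\ref{ass:stoch} hold, and each round allows $K$ stochastic gradients and $K$ oracle calls per client. Then Algorithm \ref{alg:stoch} achieves $\frac1T\sum_{r<T}\|\nabla f(x^r)\|_*\le\eps$ with probability at least $0.9$. It needs
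\[
R=\cO\bigg(\frac{\Delta L_*}{\eps^2}\Big(\beta\ell+\frac{s}{K(1-\delta)^2}\Big)\log(MT)+\frac{\Delta L_*\rho^2\sigma^2}{MK\eps^4}\bigg)\quad\text{rounds.}
\]
\end{theorem}
\textbf{Discussion.} The noise term is smaller by a factor $\beta K$ than the one stated for \texttt{FedCALM}. It is the usual term of uncompressed minibatch methods, and repeated compression is known to preserve it in the Euclidean case \cite{neolithic}. The new point is that orthogonalized messages preserve it too.

\subsection{Optimal Complexity}
We turn to the main result. Let $\mathsf N$ be the least number such that, for every $M$, some LMO protocol with at most $\mathsf N$ calls per client finds an $\eps$-stationary point with probability $2/3$. The protocol must succeed for all losses satisfying Assumptions \ref{ass:smooth} and \ref{ass:gap} and for every $\delta$-inexact LMO.

\begin{theorem}\label{th:main}
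Let $\delta\in[0,1/2]$. Suppose $\Delta L_*/\eps^2$ exceeds an absolute constant and $d\ge(\Delta L_*/\eps^2)^4$. Then
\[
\mathsf N=\Theta\bigg(\frac{\Delta L_*}{\eps^2}\Big(1+\frac{\log d}{\log(1/\delta)}\Big)\bigg),
\]
where the last fraction is zero for $\delta=0$. The lower bound holds for $M=2$. The upper bound holds for all $d$ and $M$. It is attained by a deterministic protocol in which, in each round, client $i$ receives $(x,C_i)$ and replies with $\orc(\nabla f_i(x)+C_i)$.
\end{theorem}

\begin{theorem}\label{th:sign}
Replace the matrix space by $\R^d$, the norms $\|\cdot\|$ and $\|\cdot\|_*$ by $\|\cdot\|_\infty$ and $\|\cdot\|_1$, and the oracle by the exact map $p\mapsto-\sign(p)$. Then Theorem \ref{th:main} holds with
\[
\mathsf N=\Theta\Big(\frac{\Delta L_*}{\eps^2}\log\log d\Big).
\]
\end{theorem}

\textbf{Discussion.} An accuracy $\delta=d^{-\Omega(1)}$ is necessary and sufficient for orthogonalized updates to be as useful as gradients. The intuition of \cite{fedcalm} is therefore quantitatively correct for signs and for coarse oracles, but it fails for accurate polar factors.

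For a fixed $\delta\in(0,1/2]$, Algorithm \ref{alg:det} makes an optimal number of oracle calls. Moreover, every LMO protocol with $K$ calls per round needs $\Omega(\Delta L_*\log d/(K\eps^2))$ rounds. So a number of local steps of order $\log d$ is necessary to reach $\cO(\Delta L_*/\eps^2)$ rounds.

The overhead is caused by heterogeneity. If all $f_i$ are equal, plain LMO steps with a random output iterate need $\cO(\Delta L_*/\eps^2)$ calls in every row of Table \ref{tab:main}.

\section{Limitations}
The lower bound for $\delta>0$ concerns the worst oracle of that accuracy. It does not assert that the Newton--Schulz iteration is such an oracle. The protocols attaining Theorems \ref{th:main} and \ref{th:sign} send oracle outputs without further compression. We do not claim that the factor $\ell$ in Theorem \ref{th:det} is necessary. Our methods need all clients in every round, an uncompressed downlink, and access to individual messages at the server. The constants are large, and we report no experiments.

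\section{Conclusion}
Orthogonalization removes the scale of a gradient from one step, but not from a short sequence of shifted steps. Local \texttt{Muon} steps and compression can therefore be combined with a single message and no heterogeneity bound. The exact cost is a constant for accurate polar factors, $\log\log d$ for exact signs, and $\log d$ for spectral oracles of constant accuracy.

\appendix
\section{Proofs}
We begin with the known facts that we use. By \cite{bcl},
\[
\|y+v\|_s^2+\|y-v\|_s^2\le2\|y\|_s^2+2(s-1)\|v\|_s^2 .
\]
Hence the convex function $\frac12\|\cdot\|_s^2$ is $(s-1)$-smooth in $\|\cdot\|_s$. The dual Schatten norm of $J(y)$ equals $\|y\|_s$, and $d^{1/s}\le\sqrt2$. Therefore
\begin{gather}
\|y\|\le\|y\|_s\le\|J(y)\|_*\le\sqrt2\|y\|_s,\qquad\ip{J(y)}y=\|y\|_s^2,\tag{Dual}\label{Dual}\\
\|J(y)-J(v)\|_*\le2s\|y-v\|.\tag{Lip}\label{Lip}
\end{gather}
By \cite{kashin}, there is an absolute $c_0\in(0,1]$ such that for every $N$ some $V\in\R^{N\times2N}$ satisfies
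\begin{equation}
c_0\|g\|_2\le\|V^\top g\|_1\le\|g\|_2\quad\text{for all }g\in\R^N.\tag{Kashin}\label{Kashin}
\end{equation}
We also use the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric matrices, and the Hoeffding and Azuma inequalities. Next come two auxiliary lemmas.

\begin{lemma}\label{lem:spring}
Let $g$ be $L_*$-smooth, $p=\nabla g(0)$ and $\|p\|_*\le\frac98\tau$. Then $v=\textup{\texttt{Spring}}(g,\tau)$ satisfies $\|p+\Lambda J(v)\|_*\le\tau/16$. For any inputs, $M$ parallel runs finish their transmissions in $\cO(\beta\ell)$ rounds.
\end{lemma}
\begin{proof}
The function $\phi=g+\frac\Lambda2\|\cdot\|_s^2$ is $3s\Lambda$-smooth by \eqref{Lip}. Also
\[
\phi(y)-\phi(0)\ge-\|p\|_*\|y\|+\tfrac{\Lambda-L_*}2\|y\|^2\ge-\tau^2/\Lambda .
\]
We sum the descent inequality over the local steps:
\[
(1-\delta)\eta\sum_{k<K_0}\|\nabla\phi(y^k)\|_*\le\frac{\tau^2}\Lambda+\frac32s\Lambda\eta^2K_0=\frac{5\tau^2}{2\Lambda}.
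\]
So the mean of $\|\nabla\phi(y^k)\|_*$ is at most $\frac{5\tau}{2(1-\delta)}\sqrt{s/K_0}\le\tau/100$.

Put $e_k=\|p+\Lambda J(y^k)\|_*$. Then $e_k\le\|\nabla\phi(y^k)\|_*+L_*\|y^k\|$, and $\Lambda\|y^k\|\le\frac98\tau+e_k$ by \eqref{Dual}. Thus the mean $\bar e$ of the $e_k$ satisfies
\[
\bar e\le\tfrac{200}{199}\big(\tfrac1{100}+\tfrac9{1600}\big)\tau\le\tau/60 .
\]
Let $\bar J$ be the mean of the $J(y^k)$. Then $\|p+\Lambda\bar J\|_*\le\bar e$, and the mean of $\Lambda\|J(y^k)-\bar J\|_*$ is at most $2\bar e$. The selected iterate therefore has $\|p+\Lambda J(y)\|_*\le3\bar e\le\tau/20$, and so $\Lambda\|y\|\le\frac65\tau$. By \eqref{Lip} and the stopping rule, $\Lambda\|J(v)-J(y)\|_*\le\tau/100$. This proves the first claim.

By Markov's inequality, a given client needs more than $j$ messages with probability at most $240s(1-1/\beta)^j$. For deterministic $\cC$, this gives at most $\lceil\beta\ell\rceil$ rounds. Otherwise, a union bound over the clients and summation over $j$ give at most $\beta\ell+\beta+1$ rounds in expectation.
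\end{proof}

\begin{lemma}\label{lem:polar}
Let $P=\sum_j\sigma_ju_jv_j^\top$ be an SVD, $\|Y\|\le1$ and $\ip PY\ge\|P\|_*-\gamma$. Then
\[
\sum_j\sigma_j\|Yv_j-u_j\|_2^2\le2\gamma,\qquad\sum_j\sigma_j\|Y^\top u_j-v_j\|_2^2\le2\gamma,
\]
and $\|P-YP^\top Y\|_*\le2\sqrt{2\gamma\|P\|_*}$.
\end{lemma}
\begin{proof}
Both squared norms are at most $2(1-u_j^\top Yv_j)$, which gives the first two bounds. Since $YP^\top Y=\sum_j\sigma_j(Yv_j)(Y^\top u_j)^\top$, the last norm is at most $\sum_j\sigma_j(\|Yv_j-u_j\|_2+\|Y^\top u_j-v_j\|_2)$. Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:det}}
The updates preserve $c=\frac1M\sum_ic_i$. Write $\tau=\|c\|_*$. We show that, whenever the loop condition is tested,
\begin{equation}\label{eq:inv}
\|\nabla f_i(x)-c_i\|_*\le\tau/8\quad\text{for all }i .
\end{equation}
This holds initially. Assume it at the start of a phase, and mark the new values by a plus. We have $\|\nabla f(x)-c\|_*\le\tau/8$. The matrix $p_i=\nabla f_i(x)-c_i+c$ has nuclear norm in $[\frac78\tau,\frac98\tau]$, so Lemma \ref{lem:spring} gives
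\begin{equation}\label{eq:decode}
\|\nabla f_i(x)-c_i^+\|_*=\|p_i+\Lambda J(v_i)\|_*\le\tau/16 .
\end{equation}
By \eqref{Dual}, $\frac9{16}\tau\le\frac{13}{16\sqrt2}\tau\le\Lambda\|v_i\|_s\le\frac{19}{16}\tau$. Averaging \eqref{eq:decode} gives $\tau^+\ge\frac{13}{16}\tau$. Hence
\[
\|\nabla f_i(x^+)-c_i^+\|_*\le\frac\tau{16}+\frac{19L_*\tau}{16\Lambda}\le\frac{13\tau}{128}\le\frac{\tau^+}8 ,
\]
which is \eqref{eq:inv} for the next test.

Now we bound the progress. Since $\|\nabla f(x)-p_i\|_*\le\tau/4$, we have $\|\nabla f(x)+\Lambda J(v_i)\|_*\le\frac5{16}\tau$. Therefore
\[
\ip{\nabla f(x)}{v_i}\le-\|v_i\|_s\big(\Lambda\|v_i\|_s-\tfrac5{16}\tau\big)\le-\frac{9\tau^2}{64\Lambda},
\]
and by smoothness
\[
f(x^+)\le f(x)-\frac{9\tau^2}{64\Lambda}+\frac{L_*}2\Big(\frac{19\tau}{16\Lambda}\Big)^2\le f(x)-\frac{\tau^2}{8\Lambda}.
\]
Every phase has $\tau>\eps/2$, so it lowers $f$ by at least $\eps^2/(6400L_*)$. At termination, $\|\nabla f(x)\|_*\le\frac98\tau\le\eps$. Lemma \ref{lem:spring} bounds the rounds per phase.\qed

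\subsection{Proof of Theorem \ref{th:stoch}}
Let $\xi_i^r=g_i^r-\nabla f_i(x^r)$, and let $\xi^r$ be its mean over $i$. Since $\|\cdot\|_*\le\rho\|\cdot\|_F$, the choice of $b$ gives
\[
\E\|\xi_i^r\|_*^2\le M\eps^2/6400,\qquad\E\|\xi^r\|_*\le\eps/80 .
\]
By Markov's inequality, with probability at least $1-\frac1{6400}-\frac1{20}$ we have both $\max_{i,r}\|\xi_i^r\|_*\le M\sqrt T\eps$ and $\frac2T\sum_r\|\xi^r\|_*\le\eps/2$. We work on this event.

We claim that every inner loop ends with $\|g_i^r-c_i\|_*\le\eps/8$. By induction, it starts with
\[
\|g_i^r-c_i\|_*\le2M\sqrt T\eps+\eps/4+\eps/8\le\tau ,
\]
and Lemma \ref{lem:spring} preserves the bound $\|g_i^r-c_i\|_*\le\tau$ through the loop.

Put $\gamma=\eps/(4L_*)$ and $c=\frac1M\sum_ic_i$. For any $g$, we have $\ip g{\lmo(c)}\le-\|g\|_*+2\|g-c\|_*$. Thus
\[
f(x^{r+1})\le f(x^r)-\gamma\|\nabla f(x^r)\|_*+2\gamma\big(\eps/8+\|\xi^r\|_*\big)+L_*\gamma^2/2 .
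\]
Summation gives $\frac1T\sum_r\|\nabla f(x^r)\|_*\le\frac\Delta{\gamma T}+\frac\eps4+\frac\eps2+\frac\eps8\le\eps$. Each iteration uses $\lceil b/K\rceil$ rounds for sampling and $\cO(\log(MT))$ runs of Algorithm \ref{alg:spring}. Each run takes $\lceil K_0/K\rceil+\cO(\beta\ell)$ rounds.\qed

\subsection{Upper Bounds in Theorems \ref{th:main} and \ref{th:sign}}
A \emph{decoder} is a deterministic procedure that faces an unknown $G$ with $\|G\|_*\le1$. It chooses shifts $C$, receives $\orc(G+C)$, and returns $\hat G$ with $\|\hat G-G\|_*\le1/2$. Definition \ref{def:oracle} is invariant under positive scaling of $p$, so a decoder halves any known bound on the error.

\begin{lemma}\label{lem:reduction}
A decoder with $Q$ calls gives a protocol of the form described in Theorem \ref{th:main} with $\cO(Q\Delta L_*/\eps^2)$ calls per client.
\end{lemma}
\begin{proof}
The server keeps $c_i$ with $\|\nabla f_i(x)-c_i\|_*\le\eps/8$, and their mean $c$. If $\|c\|_*\le7\eps/8$, then $x$ is $\eps$-stationary. Otherwise the server adds $\gamma\lmo(c)$ to $x$, where $\gamma=\eps/(4L_*)$. This lowers $f$ by at least $\gamma(\frac{7\eps}8-\frac\eps8-\frac\eps8)=\frac{5\eps^2}{32L_*}$. The errors are now at most $\eps/2$. Two runs of the decoder on $\nabla f_i(x)-c_i$ bring them back to $\eps/8$. The argument applies to any norm.
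\end{proof}

For signs, consider the grid consisting of $0$ and the numbers $\pm(5/4)^j/(4d)$, $j\ge0$. It has $\cO(\log d)$ points in $[-2,2]$. Binary search in all coordinates at once takes $\cO(\log\log d)$ calls and finds each $G_j$ within $|G_j|/4+1/(4d)$. This is a decoder, which proves the upper bound in Theorem \ref{th:sign}. The next lemma proves the one in Theorem \ref{th:main}.

\begin{lemma}\label{lem:decoder}
For $\delta\le1/2$, there is a spectral decoder with $\cO(1+\log d/\log(1/\delta))$ calls.
\end{lemma}
\begin{proof}
Put $B=\min(d,\delta^{-1/4})$, and let $B_0$ be a large absolute constant. If $B<B_0$, the claimed bound is of order $s$. In this case the server runs Algorithm \ref{alg:spring} itself with $g(y)=\ip Gy$, $\tau=1$ and no compression, and Lemma \ref{lem:spring} applies. From now on $B\ge B_0$. We denote by $Y$ the negative of an oracle output.

\textbf{Reduction to square matrices.} Assume $d=d_1\le d_2$; otherwise transpose. Let $Y_0$ be the answer for the zero shift. Choose $U\in\R^{d_2\times d}$ with orthonormal columns whose span contains the range of $Y_0^\top$. The second bound of Lemma \ref{lem:polar} and Cauchy--Schwarz give $\|G-GUU^\top\|_*\le\sqrt{2\delta}$.

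Given a square $C$ with $\|C\|_*\le2B$, use the shift $CU^\top$ and let $Y$ be the answer. Since $\sqrt\delta\le B^{-2}$,
\[
\ip{GU+C}{YU}\ge\|GU+C\|_*-3B\delta-\sqrt{2\delta}\ge\|GU+C\|_*-\gamma,\qquad\gamma:=5/B^2 .
\]
It suffices to recover $GU$ within $1/4$. We may thus assume that $G$ is square and that all answers have additive error $\gamma$.

\textbf{Four probes.} Let $\Sigma\succeq0$ have trace one. We work in its eigenbasis, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $m=\lfloor d/2\rfloor$. Let $\Pi$ project onto the first $2m$ coordinates, and let $\Pi_0=I-\Pi$. Define
\[
w_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
w_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
w_3=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
w_4=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Put $W_a=I_m\otimes w_a$ and $D=\diag(\lambda_1,\lambda_1,\lambda_3,\lambda_3,\dots,\lambda_{2m-1},\lambda_{2m-1})$, both padded with zeros if $d$ is odd. Then $D$ commutes with each $W_a$, $\tr D\le2$, and $\Sigma\preceq D+\Pi_0/d$. Use the shifts $C_a=BW_aD$, let $Y_a$ be the answers, and set
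\[
E_a=Y_a-W_a,\qquad Z=\frac1{33}\Big(\Pi_0+\sum_{a=1}^4\big(E_a^\top E_a+E_aE_a^\top\big)\Big).
\]
Since $\|E_a\|\le2$, we have $0\preceq Z\preceq I$. From $\|G\|_*\le1$ and $\gamma\le1$ we get $\ip{C_a}{Y_a}\ge\|C_a\|_*-3$. Apply Lemma \ref{lem:polar} to the SVD $C_a=\sum_{j\le2m}BD_{jj}(W_ae_j)e_j^\top$. It shows that $\ip D{E_a^\top E_a}$ and $\ip D{E_aE_a^\top}$ are at most $6/B$. Hence
\begin{equation}\label{eq:light}
\ip\Sigma Z\le\frac{48}{33B}+\frac1d\le\frac3B .
\end{equation}

\textbf{The estimate.} Take an SVD $G=\sum_j\sigma_ju_jv_j^\top$, and put $H=\sum_j\sigma_j(u_ju_j^\top+v_jv_j^\top)$ and $h=\sqrt{33\ip HZ}$. By Cauchy--Schwarz,
\[
\|E_aG^\top\|_*\le\sum_j\sigma_j\|E_av_j\|_2\le h .
\]
In the same way, $\|G^\top E_a\|_*$, $\|\Pi_0G\|_*$ and $\|G\Pi_0\|_*$ are at most $h$. Therefore
\[
\|Y_aG^\top Y_a-W_aG^\top W_a\|_*\le2h,\qquad\|G-\Pi G\Pi\|_*\le2h .
\]
The server knows $F_a=Y_aC_a^\top Y_a-C_a$. By Lemma \ref{lem:polar} for $P=G+C_a$, this matrix is within $2\sqrt{6\gamma B}$ of $G-Y_aG^\top Y_a$. Thus
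\[
\|F_a-(G-W_aG^\top W_a)\|_*\le\nu:=2\sqrt{6\gamma B}+2h .
\]
Define $\cT(X)=\frac12\sum_aW_aX^\top W_a$, so that $\|\cT(X)\|_*\le2\|X\|_*$. The matrices $w_a/\sqrt2$ form an orthonormal basis of $\R^{2\times2}$, which gives $\frac12\sum_aw_aw^\top w_a=w$ for every $w\in\R^{2\times2}$. Hence $\cT(A\otimes w)=A^\top\otimes w$, and so $\cT^2(X)=\Pi X\Pi$.

The matrix $F=\frac12\sum_aF_a$ is within $2\nu$ of $(2-\cT)G$. Moreover, $\frac13(2+\cT)(2-\cT)G=G+\frac13(G-\Pi G\Pi)$. So the estimate $\hat G=\frac13(2+\cT)F$ satisfies
\begin{equation}\label{eq:est}
\|\hat G-G\|_*\le\tfrac83\nu+\tfrac13\nu\le34/\sqrt B+35\sqrt{\ip HZ}.
\end{equation}

\textbf{Choice of $\Sigma$.} Start from $S_0=0$. In step $t$, probe with $\Sigma=e^{S_t}/\tr e^{S_t}$, obtain $Z_t$ and $\hat G_t$, and set $S_{t+1}=S_t+\frac12(\ln B)Z_t$. We have $\exp(\frac12(\ln B)Z_t)\preceq I+\sqrt BZ_t$. Golden--Thompson and \eqref{eq:light} give
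\[
\tr e^{S_{t+1}}\le(1+3/\sqrt B)\tr e^{S_t}.
\]
Thus $\|S_n\|\le\ln d+3n/\sqrt B$. Since $H\succeq0$ and $\tr H\le2$,
\[
\frac1n\sum_{t<n}\ip H{Z_t}\le\frac{4\ln d}{n\ln B}+\frac{12}{\sqrt B\ln B}.
\]
Take $n=\lceil10^6\ln d/\ln B\rceil$. For $B_0$ large, \eqref{eq:est} and Jensen's inequality show that the mean of the $\hat G_t$ is within $1/4$ of $G$. The number of calls is $4n+1$, and $\ln d/\ln B=\max\{1,4\ln d/\ln(1/\delta)\}$.
\end{proof}

\subsection{Lower Bounds in Theorems \ref{th:main} and \ref{th:sign}}
Both bounds use one construction on $(\R^d,\|\cdot\|_\infty)$. In the matrix case we apply it to the main diagonal of $x$ and identify vectors with diagonal matrices. This preserves Assumption \ref{ass:smooth} and the norm of the gradient. The protocol may still use arbitrary matrix shifts.

Throughout, $d$ exceeds an absolute constant and $2\le T\le d^{1/4}$. Put $n=\lfloor d/2\rfloor$, $k=\lceil\ln^2d\rceil$ and $N=Tk$. The first $n$ coordinates form a vector $a$. The next $2N$, called \emph{key coordinates}, form a vector $a'$. The rest are unused.

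\paragraph{Puzzles.}
A \emph{puzzle} is a pair $w=(w^1,w^2)$ of nonnegative vectors in $\R^n$. It is \emph{admissible} if $\|w^1\|_1+\|w^2\|_1\le3$. With the convention $0/0=0$, put
\[
P^1_w(a)=\sum_jw^1_j\sin a_j,\qquad P^2_w(a)=\sum_jw^2_j\cos a_j,\qquad
\cR_w(a)=\sum_j\frac{(w^1_j\cos a_j-w^2_j\sin a_j)^2}{w^1_j+w^2_j}.
\]
The $j$-th summands and their first two derivatives are $\cO(w^1_j+w^2_j)$. For admissible $w$, all three functions are therefore bounded, Lipschitz and smooth in $\|\cdot\|_\infty$, with absolute constants. Also
\begin{equation}\label{eq:res}
\cR_w(a)\le\|\nabla(P^1_w+P^2_w)(a)\|_1 .
\end{equation}

The \emph{puzzle game} has $Q$ moves. In each move a deterministic player, who sees only the earlier answers, names $i\in\{1,2\}$, vectors $a,\alpha\in\R^n$ and a shift $C$. The player receives an oracle answer for
\begin{equation}\label{eq:input}
p=C+\alpha\circ w^i+\Xi .
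\end{equation}
Here $\circ$ is the coordinatewise product, and $\Xi$ is any vector supported on the key coordinates. We allow $\Xi$ to depend on $w$ and on the moves in an arbitrary way.

\begin{lemma}\label{lem:puzzle}
In each case below there are a distribution of $w$ and an answering rule with the following property. For every player, with probability at least $1-1/d$, the puzzle is admissible and $\cR_w(a)>1/50$ for all named $a$.
\begin{itemize}
\item[(a)] The answers are $\delta$-inexact in the spectral norm, $\delta>0$, and $Q=\lfloor\ln n/(4\ln b)\rfloor\ge1$, where $b=\lceil12800/\delta^2\rceil$.
\item[(b)] The answers are $-\sign(p)$, and $Q=\lfloor\log_2(D/8)\rfloor$, where $D=\lfloor\frac18\log_2n\rfloor$.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases an answer will be determined by three things: the moves, certain \emph{revealed} facts about $w$ that do not involve $\Xi$, and a \emph{symbol} from an alphabet of size $\exp(\cO(N\ln d))$.

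Fix a sequence of $Q$ symbols and consider the game in which the answers are formed with these symbols. There the player learns only the revealed facts. We show that the conclusion fails in this game with probability $\exp(-\Omega(\sqrt d/\ln d))$. For every $w$, the true game coincides with one of these $\exp(\cO(d^{1/4}\ln^4d))$ games. A union bound then proves the lemma.

\textbf{Case (a): the distribution.} Take $m=\lfloor\sqrt n\rfloor$ disjoint \emph{cells}, each with $b^{2Q}\le\sqrt n$ of the first $n$ coordinates. View each cell as the leaves of a $b$-ary tree of depth $2Q$, and identify a node with its set of leaves. Independently in each cell, choose a uniform leaf $j$ and a uniform owner $i\in\{1,2\}$, and set $w^i_j=1/m$. All other weights are zero. Each cell has a revealed node that contains its chosen leaf. Initially this node is the root and the cell is \emph{live}.

\textbf{Case (a): the answers.} Let $p^\circ$ be $p$ with its diagonal removed. It depends only on $C$, and $\|p^\circ\|_*\le2\|p\|_*$. From an SVD $p^\circ=\sum_l\sigma_lu_lv_l^\top$, define two measures on the coordinates:
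\[
\omega_j=\sum_l\sigma_l\big((u_l)_j^2+(v_l)_j^2\big),\qquad\omega'_j=|C_{jj}| .
\]
Put $\zeta=(\delta/20)^2$. A node is \emph{heavy} if it carries more than a fraction $\zeta$ of the mass of its cell under $\omega$ or under $\omega'$. Otherwise it is \emph{light}.

We process the live cells in turn. While the revealed node is heavy and is not a leaf, replace it by the child that contains the chosen leaf. If the revealed node is then a heavy leaf, the cell \emph{dies} and its owner is revealed.

Let $S$ be the union of the revealed nodes of the cells that remain live, and let $\Pi_S$ denote the coordinate projection. Let $q$ be the block of $p$ obtained by deleting the rows and columns in $S$. Define $p'=\diag((\alpha\circ w^i)_S)\oplus q$. Then
\[
\|p-p'\|_*\le\omega'(S)+\|\Pi_Sp^\circ\|_*+\|p^\circ\Pi_S\|_* .
\]
In a live cell, $p_{jj}=C_{jj}$ for all $j\notin S$. Hence $\omega'(S)\le\frac\zeta{1-\zeta}\|p\|_*\le\sqrt\zeta\|p\|_*$. Also $\omega(S)\le2\zeta\|p^\circ\|_*$, so Cauchy--Schwarz gives
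\[
\|\Pi_Sp^\circ\|_*+\|p^\circ\Pi_S\|_*\le\sqrt{2\|p^\circ\|_*\,\omega(S)}\le4\sqrt\zeta\|p\|_* .
\]
Altogether, $\|p-p'\|_*\le\frac\delta4\|p\|_*$.

The block $q$ lies in a subspace of dimension at most $2N+1$ that is determined by the move and the revealed facts. Fix a $\frac\delta4$-net of the nuclear-norm unit sphere of this subspace, with at most $(1+8/\delta)^{2N+1}$ points. Note that $Q\ge1$ implies $1/\delta\le d$. The symbol is the index of a net point $\hat q$ nearest to $q/\|q\|_*$, or any index if $q=0$. The answer is
\[
Y=-\diag(\sign\alpha_S)\oplus\lmo(\hat q).
\]
Then $\|Y\|\le1$. Since $w^i\ge0$, we have $\ip{p'}Y\le-(1-\frac\delta4)\|p'\|_*$. It follows that $\ip pY\le-(1-\delta)\|p\|_*$, so the answer is valid.

\textbf{Case (a): the probability.} Fix the symbols. A node has at most $2/\zeta\le b/16$ heavy children. So each descent, given the past, reaches a heavy node with probability at most $1/16$. There are at most $2Qm$ descents in total.

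In one move a cell descends to a light node at most once. A dead cell has made $2Q$ descents, so at least $Q$ of them were to heavy nodes. If $m/2$ cells die, there have been at least $Qm/2$ such descents. By Azuma's inequality this has probability $e^{-\Omega(m)}$.

Now consider a move before which at least $m/2$ cells are live. Condition on the history and on all chosen leaves. The named $a$ is then fixed, while the owners of the live cells remain independent and uniform. Each live cell contributes $\cos^2(a_j)/m$ or $\sin^2(a_j)/m$ to $\cR_w(a)$, with equal probability. So the conditional mean of $\cR_w(a)$ is at least $1/4$. By Hoeffding's inequality, $\cR_w(a)\le1/50$ has probability $e^{-\Omega(m)}$. A union bound over the moves finishes case (a).

\textbf{Case (b): the distribution.} Independently, give each coordinate $j\le n$ a level in $\{0,\dots,D\}$. Level $l\ge1$ has probability $4^{-l}$ and mass $\mu(l)=4^l/(nD)\le n^{-3/4}$. Level $0$ has the remaining probability and mass $\mu(0)=0$. Let $\mu_j$ be the mass of coordinate $j$. A fair coin decides whether $(w^1_j,w^2_j)$ equals $(\mu_j,\mu_j/2)$ or $(\mu_j/2,\mu_j)$.

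The total mass has mean one. By Hoeffding's inequality it lies in $[3/4,2]$, except with probability $e^{-\Omega(\sqrt n)}$. In that case $w$ is admissible.

\textbf{Case (b): the answers.} The symbol consists of the $2N$ signs on the key coordinates. The intervals $I_l=[\mu(l)/2,\mu(l)]$ are disjoint and ordered. Initially all coordinates $j\le n$ are live. For each live $j$, choose $l$ such that $I_l$ is nearest to $-C_j/\alpha_j$, or choose $l=0$ if $\alpha_j=0$. Reveal whether the level of $j$ is below, equal to, or above $l$. If it is equal, $j$ dies and its coin is revealed. These facts determine $\sign(C_j+\alpha_jw^i_j)$.

\textbf{Case (b): the probability.} Fix the symbols and reveal the comparisons one at a time. The coordinates stay conditionally independent. Let $V_j$ be the largest conditional expectation of $\mu_j\mathbf 1\{j\text{ is dead at the end}\}$ that any strategy can achieve with the comparisons that remain for $j$.

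A strategy with $Q$ comparisons is a binary tree that tests fewer than $2^Q$ levels. Each tested level contributes at most $1/(nD)$ to the expectation. Initially, therefore, $\sum_jV_j\le2^Q/D\le1/8$. By the optimality in its definition, $\sum_jV_j$ is a supermartingale. It has at most $nQ$ increments, each at most $n^{-3/4}$ in absolute value, and it ends at the total dead mass. By Azuma's inequality, the dead mass exceeds $1/4$ with probability $e^{-\Omega(\sqrt n/Q)}$.

Now consider a move before which the live mass is at least $1/2$, and condition on the history and all levels. The live coins remain independent and fair. For $\mu_j>0$, the mean contribution of a live $j$ to $\cR_w(a)$ is
\[
\frac{\frac54\mu_j^2-2\mu_j^2\sin a_j\cos a_j}{3\mu_j}\ge\frac{\mu_j}{12}.
\]
So the conditional mean of $\cR_w(a)$ is at least $1/24$. By Hoeffding's inequality, $\cR_w(a)\le1/50$ has probability $e^{-\Omega(\sqrt n)}$. A union bound over the moves finishes case (b).
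\end{proof}

\paragraph{A chain of puzzles.}
A plain sum of $T$ puzzles can have smoothness constant of order $T$. We therefore keep only one puzzle active at each point, and record the progress in Euclidean keys. Hidden directions with a radial truncation come from \cite{carmon}. A gate similar to $\Theta_t$ below is used in \cite{arjevani}.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth, odd, nondecreasing $\Psi$ that vanishes on $[-1,1]$, has $\Psi'\ge1$ on $[2,4]$, and is constant on $[5,\infty)$. For $r_0\ge1$, let $\psi:\R^k\to\R^k$ be a radial $1$-Lipschitz map with $\cO(1)$-Lipschitz Jacobian, equal to the identity on the ball of radius $r_0$ and bounded in norm by $2r_0$.

Take puzzles $w_0,\dots,w_{T-1}$ and unit vectors $u_1,\dots,u_T\in\R^k$. With $V$ from \eqref{Kashin}, write $z=Va'=(z_1,\dots,z_T)$, where $z_t\in\R^k$. By duality, $\|z\|_2\le\|a'\|_\infty$. Put $\kappa_0=5$ and $\kappa_t=\ip{u_t}{\psi(z_t)}$ for $t\ge1$. Define
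\begin{gather*}
\Theta_t=\chi(|\kappa_t|-3)\Big[1-\chi\Big(\sum_{j>t}(|\kappa_j|-2)_+^2\Big)\Big],\qquad
\Gamma_t=1-\chi\big(100\cR_{w_t}(a)-1\big),\\
f_i=\frac18\|z\|_2^2-A_2\sum_{t=1}^T\Psi(\kappa_t)+\sum_{t=0}^{T-1}\Theta_t\big[A_1P^i_{w_t}(a)-\Gamma_t\kappa_{t+1}\big],\qquad i=1,2 .
\end{gather*}
In words, key $t$ switches on puzzle $t$, and solving that puzzle exposes key $t+1$.

\begin{lemma}\label{lem:chain}
There are absolute constants $A_1,A_2,r_0$ such that, for admissible puzzles:
\begin{itemize}
\item[(i)] each $f_i$ is $\cO(1)$-smooth in $\|\cdot\|_\infty$, and $f(0)-\inf f=\cO(T)$;
\item[(ii)] $\|\nabla f\|_1\ge c_0/2$ at every point with $|\kappa_T|<2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Regard the terms of the last sum as functions of $(a,\kappa)$, with the norm $\|a\|_\infty+\|\kappa\|_2$. If $\Theta_t\ne0$, then $|\kappa_t|>3$ and $|\kappa_j|<3$ for all $j>t$. So at most one $\Theta_t$ is nonzero at any point. Since $\Theta_t\ge0$, the $t$-th term and its gradient vanish wherever $\Theta_t=0$.

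The sum $\sum_{j>t}(|\kappa_j|-2)_+^2$ has a $2$-Lipschitz gradient, of norm at most $2$ where the sum is at most $1$. Also $|\kappa_{t+1}|\le3$ on the support of $\Theta_t$. Hence each term is bounded, Lipschitz and smooth, with constants depending only on $A_1$. Any two points involve at most two terms, so the same holds for the whole last sum. Let $A_1'$ be its Lipschitz constant.

The function $\sum_t\Psi(\kappa_t)$ is $\cO(1)$-smooth in $\|\kappa\|_2$ and bounded by $\cO(T)$. The partial derivatives of both sums in each $\kappa_t$ are bounded, and $z\mapsto\kappa$ acts block by block. So composition with this map preserves $\cO(1)$-smoothness. This proves (i).

(ii) We have $\|\nabla\Gamma_t\|_1\le300\max\chi'$. Choose, in this order,
\[
A_1=200(1+600\max\chi'),\qquad A_2=A_1'+2,\qquad r_0=4(A_2\max\Psi'+A_1'+1).
\]
By \eqref{Kashin}, $\|\nabla f\|_1\ge\|\nabla_af\|_1+c_0\|\nabla_zf\|_2$. If some $\|z_j\|_2\ge r_0$, the quadratic term dominates and $\|\nabla_{z_j}f\|_2\ge1$. Otherwise, near the point, $\kappa_j=\ip{u_j}{z_j}$ for all $j\ge1$. Let $t<T$ be the largest index with $|\kappa_t|\ge2$.

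If $|\kappa_t|\le4$, then $t\ge1$, and the derivative of $f$ along $u_t$ is at most $1-A_2+A_1'=-1$.

If $|\kappa_t|>4$, then near the point $\Theta_t=1$ and all other $\Theta_j$ vanish. When $\cR_{w_t}(a)>1/100$, inequality \eqref{eq:res} gives $\|\nabla_af\|_1\ge A_1/200-2\|\nabla\Gamma_t\|_1\ge1$. Otherwise $\Gamma_t=1$, and the derivative along $u_{t+1}$ equals $\kappa_{t+1}/4-A_2\Psi'(\kappa_{t+1})-1\le-1/2$.
\end{proof}

\paragraph{Conclusion of the proof.}
Draw the puzzles independently as in Lemma \ref{lem:puzzle}, draw each $u_t$ uniformly from $\{\pm k^{-1/2}\}^k$, and take $x^0=0$. The initial gradients depend only on $w_0$ and $u_1$. Consider a protocol with fewer than $(T-1)Q$ calls in total. Fix its random seed, and treat its output as the point named in one more call. Split the calls into stages $t=1,\dots,T-1$ of at most $Q$ calls each. A similar fixed schedule appears in \cite{zhang}.

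Let $f_i^{(t)}$ be $f_i$ with $\kappa_j$ replaced by $0$ for all $j>t$. Then
\[
f_i^{(t)}=A_1\chi(|\kappa_t|-3)P^i_{w_t}(a)+\big(\text{a function determined by }w_0,\dots,w_{t-1},u_1,\dots,u_t\big).
\]
In the \emph{ideal run}, the oracle inputs of stage $t$ are computed from $f_i^{(t)}$ in place of $f_i$. They have the form \eqref{eq:input}, where $\Xi$ comes from differentiating $\chi(|\kappa_t|-3)$. We answer them by the rule of Lemma \ref{lem:puzzle}. Given $w_0,\dots,w_{t-1}$ and $u_1,\dots,u_t$, stage $t$ is thus a puzzle game for $w_t$.

In the ideal run, a point named in stage $t$ is independent of $u_j$ for $j>t$. By Hoeffding's inequality, it has $|\kappa_j|\ge1$ with probability at most $2e^{-k/(8r_0^2)}\le d^{-2}$. So, with probability at least $1-T/d-T^2Q/d^2\ge0.9$, all puzzles are admissible and every point named in any stage $t$ satisfies
\begin{equation}\label{eq:good}
\cR_{w_t}(a)>1/50,\qquad|\kappa_j|<1\quad\text{for all }j>t .
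\end{equation}

On this event, $f_i=f_i^{(t)}$ near every point named in stages $1,\dots,t$. Indeed, the keys $j>t$ could enter $f_i$ there only through the product $\Theta_t\Gamma_t\kappa_{t+1}$. Near points of stage $t$ we have $\Gamma_t=0$, and near earlier points we have $\Theta_t=0$. The ideal inputs therefore equal the true ones.

Let the true oracle give the ideal answers as long as the inputs agree, and exact answers afterwards. In case (a) this is a $\delta$-inexact LMO. In case (b) it is the exact sign oracle. On the event above, the output has $|\kappa_T|<1$, so $\|\nabla f\|_1\ge c_0/2$ by Lemma \ref{lem:chain}. Averaging over the seed, we find a fixed admissible instance on which this happens with probability at least $0.9$.

It remains to rescale. Let $L_0$ be the smoothness constant in Lemma \ref{lem:chain}, and put $\lambda=4L_0\eps/(c_0L_*)$. The functions $(L_*\lambda^2/L_0)f_i(x/\lambda)$ are $L_*$-smooth. The initial gap becomes $\cO(T\eps^2/L_*)$, and the gradient bound becomes $2\eps$. We may thus take $T=\Theta(\Delta L_*/\eps^2)$ with $T\le d^{1/4}$, and obtain
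\[
\mathsf N\ge(T-1)Q/2=\Omega(Q\Delta L_*/\eps^2).
\]
In case (b), $Q=\Theta(\log\log d)$, which proves Theorem \ref{th:sign}. In case (a), $\ln b=\Theta(\log(1/\delta))$, which proves Theorem \ref{th:main} whenever $\delta>0$ and $Q\ge1$.

In the remaining range, $\log d/\log(1/\delta)=\cO(1)$, and we only need $\mathsf N=\Omega(\Delta L_*/\eps^2)$. By \cite{carmon}, a randomized first-order method needs $\Omega(T)$ queries, with $T=\Delta L_*/\eps^2$, to find with probability $2/3$ an $\eps$-stationary point of a Euclidean $L_*$-smooth function with initial gap $\Delta$. This holds in dimension $\cO(T^2\log T)$. Give both clients such a function of the first column of $x$. It satisfies Assumption \ref{ass:smooth}, and the nuclear norm of its gradient is the Euclidean norm. Each exact LMO call is simulated by one new gradient query, so the bound transfers.\qed

\end{document}
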